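# On the Komlós–Major–Tusnády approximation and wavelet thresholding with negatively associated noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately negatively dependent noise can be replaced by Gaussian noise. Let the noise be identically distributed and negatively associated, with a finite moment of order $p>2$, nondegenerate partial sums, and covariance tails of order $u^{-\theta}$. If $\theta>p/2-1$, its partial sums are approximated by a Brownian motion with almost sure error $o(n^{1/p})$, which is the optimal rate for independent noise. The statement is false for every $\theta<p/2-1$. It is also false for negatively super-additive dependent noise, however fast the covariances decay. As a consequence, the behaviour of wavelet thresholding rules in the Gaussian sequence model carries over to stationary negatively associated noise.

## 1. Introduction

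Consider regression data

$$Y_m=g(x_m)+\varepsilon_m,\qquad x_m=m/n,\quad m=1,\dots,n, \tag{1.1}$$

where $g$ is an unknown function on $[0,1]$ and the errors $\varepsilon_1,\varepsilon_2,\dots$ share one distribution, with mean zero and variance $\sigma^2$.

The sharpest results on wavelet thresholding, such as those of Donoho et al. (1995) and Cai (1999), concern independent Gaussian errors. Yu, Liu, Liu and Liu (2019) asked whether such results depend on independence. They studied the rates of two thresholding estimators under negative dependence, assuming that

$$v(u)=\sup_k\sum_{m:\,|k-m|\ge u}|\mathrm{Cov}(\varepsilon_k,\varepsilon_m)|$$

tends to zero. Behind this lies a question that does not refer to any one estimator: when does a condition on $v$ allow the noise itself to be replaced by Gaussian noise? Two notions of negative dependence are relevant.

**Definition 1.1** (Joag-Dev and Proschan, 1983). A sequence $\{\varepsilon_m\}$ is negatively associated (NA) if $\mathrm{Cov}(F(\varepsilon_A),H(\varepsilon_B))\le0$ for all disjoint finite sets $A,B$ and all coordinatewise nondecreasing $F,H$ for which the covariance exists.

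**Definition 1.2** (Hu, 2000). It is negatively super-additive dependent (NSD) if

$$Ef(\varepsilon_1,\dots,\varepsilon_n)\le Ef(\varepsilon_1^*,\dots,\varepsilon_n^*) \tag{1.2}$$

whenever $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$ for all $x,y$ and the expectations exist. Here the $\varepsilon_m^*$ are independent, with the same marginals as the $\varepsilon_m$.

NA implies NSD (Christofides and Vaggelatou, 2004). The usual examples of NSD laws, among them the multinomial, Dirichlet, permutation and negatively correlated normal laws, are NA.

For independent errors with $E|\varepsilon_1|^p<\infty$, Komlós, Major and Tusnády (1975, 1976) and Major (1976) approximated the partial sums by a Brownian motion with error $o(n^{1/p})$. Berkes, Liu and Wu (2014) reached this rate for functions of independent innovations. For recent work on stationary processes and fields, see arXiv:2612.25775 and Bonnerjee and Karmakar (2026). Negative association supplies neither innovations nor mixing coefficients. For NA sequences, the central limit theorem is due to Newman (1984) and the law of the iterated logarithm to Shao and Su (1999). The strong approximations known to us under conditions of association type have error $O(n^{1/2-\delta})$ for some small $\delta>0$; see H. Yu (1996) and Bulinski and Shashkin (2006).

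In this paper we obtain the rate $o(n^{1/p})$ for NA noise, for every $p>2$, under the minimal moment assumption and with the sharp exponent of decay for $v$.

There are two obstacles. Replacing blocks of errors by independent blocks does not go below $n^{1/4}$. Moreover, Definition 1.1 controls only products $FH$, so it does not directly make two long pieces of the path nearly independent. Our proof only ever separates *one real variable* from the rest. We observe the dyadic sums of the errors with a little artificial noise. That noise occasionally erases the links between a block and its neighbours, leaving an independent Gaussian summand. One such summand is enough to run the dyadic construction.

Section 2 states the results, and Section 3 gives two examples that mark their limits. Section 4 develops the coupling, and Section 5 proves the theorems.

## 2. Main results

### 2.1. Background

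Write $S_n=\varepsilon_1+\dots+\varepsilon_n$, and $S(I)=\sum_{m\in I}\varepsilon_m$ for an interval of integers $I$. The letters $c,C$ denote positive constants that may change from line to line. We use the conditions

$$v(u)\le Cu^{-\theta}\quad\text{for all }u\ge1, \tag{2.1}$$

$$\mathrm{Var}\,S(I)\ge c|I|\quad\text{for all intervals }I. \tag{2.2}$$

For stationary NA noise, (2.2) holds as soon as the long-run variance $\sigma_\infty^2=\sigma^2+2\sum_{m\ge2}\mathrm{Cov}(\varepsilon_1,\varepsilon_m)$ is positive.

Let $\{\varphi_{i_0j},\psi_{ij}:i\ge i_0\}$ be a periodized orthonormal wavelet basis of $L^2[0,1]$, generated by compactly supported $C^1$ functions. The empirical coefficients are

$$\bar\alpha_{i_0j}=n^{-1}\sum_mY_m\varphi_{i_0j}(x_m),\qquad \bar\beta_{ij}=n^{-1}\sum_mY_m\psi_{ij}(x_m).$$

For $i_1>i_0$, let $\bar b$ be the vector of the $2^{i_1}$ empirical coefficients at levels below $i_1$.

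### 2.2. Main theorems

**Theorem 2.1.** Let $\{\varepsilon_m\}$ be an identically distributed NA sequence with mean zero and $E|\varepsilon_1|^p<\infty$, where $p>2$. Assume (2.2), and (2.1) with $\theta>p/2-1$. Then on an extension of the probability space there is a standard Brownian motion $B$ such that

$$S_n-B(\mathrm{Var}\,S_n)=o(n^{1/p})\quad\text{a.s.}$$

If the sequence is stationary, $\mathrm{Var}\,S_n$ may be replaced by $\sigma_\infty^2n$.

**Theorem 2.2.** Let $p>2$ and $0<\theta<p/2-1$. There is an NA sequence of symmetric $\pm1$ variables satisfying (2.1) and (2.2) such that, under every coupling with a Brownian motion $B$,

$$P\Big(\max_{m\le2n}|S_m-B(\mathrm{Var}\,S_m)|\ge c\,n^{1/p}\sqrt{\log n}\Big)\to1\qquad(n=2^k\to\infty).$$

**Remark 2.1.** The moment assumption in Theorem 2.1 is necessary already for independent errors. We do not settle the boundary case $\theta=p/2-1$. The sequence in Theorem 2.2 is identically distributed, as in (1.1), but it is not stationary.

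**Theorem 2.3.** In the model (1.1), let the noise be stationary and satisfy the assumptions of Theorem 2.1. There are random variables $R_n\to0$ a.s. and, for each $n$, independent standard normal variables $z$ indexed like the coefficients, none of them depending on $g$, such that

$$|\bar\beta_{ij}-E\bar\beta_{ij}-\sigma_\infty n^{-1/2}z_{ij}|\le R_n2^{i/2}n^{1/p-1}\quad\text{for all }i,j, \tag{2.3}$$

and likewise for the $\bar\alpha_{i_0j}$. Put $b^G=E\bar b+\sigma_\infty n^{-1/2}z$. If $2^{i_1}\le n^{1/2-1/p}$, the following hold uniformly in $g$.

(a) For shrinkage rules with bounded Euclidean Lipschitz constant, the estimators built from $\bar b$ and from $b^G$ differ by $o(n^{-1/2})$ in $L^2[0,1]$, almost surely.

(b) There is a sequence $\delta_n\to0$ such that, for an independent standard normal vector $N$, the total variation distance between the law of $\bar b+\delta_nn^{-1/2}N$ and $\mathcal N\big(E\bar b,\,n^{-1}(\sigma_\infty^2+\delta_n^2)\mathrm{Id}\big)$ tends to zero.

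**Remark 2.2.** Part (a) covers soft thresholding and the block James–Stein rule of Cai (1999). Part (b) covers every procedure based on these coefficients, including hard thresholding, tests and confidence bands. After a vanishing perturbation of the data, its error probabilities and bounded risks are asymptotically those of the Gaussian model. The variance that matters is $\sigma_\infty^2$, which can be much smaller than $\sigma^2$.

## 3. Two examples

**Example 3.1 (NSD is not enough).** Toss a fair coin once. On heads, let the $\varepsilon_m$ be independent symmetric signs. On tails, let the $\varepsilon_{2m-1}$ be independent symmetric signs and put $\varepsilon_{2m}=-\varepsilon_{2m-1}$.

Both conditional laws are NA and have the same marginals. Since (1.2) is linear in the law, their mixture is NSD. It is bounded, has $v(2)=0$, and satisfies $\mathrm{Var}\,S(I)\ge|I|/2$. Yet $S_n/\sqrt n$ converges in law to $\frac12\delta_0+\frac12\mathcal N(0,1)$. Thus no covariance decay gives even the error $o(\sqrt n)$ for NSD noise.

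**Example 3.2 (missing large values).** Let $\theta<\theta'<p/2-1$. For $n=2^k$ with $k\ge k_0$, cut $(n,2n]$ into blocks whose common length $b\asymp n^{2/p}$ is a power of two. On each block, let the noise be uniform on

$$\Big\{y\in\{-1,1\}^b:\ |y_1+\dots+y_b|\le\sqrt{2\theta'b\log b}\Big\}.$$

Take the blocks independent, and let the first $2^{k_0}$ errors be independent signs. The constraint hardly affects the covariances, but it removes increments that a Brownian motion must have. This is the sequence of Theorem 2.2.

## 4. Some lemmas

We enlarge the probability space whenever needed. Symbols $N,N_i,\dots$ denote fresh independent standard normal variables. We put $[t]_a=\max(-a,\min(t,a))$.

**Lemma 4.1** (Joag-Dev and Proschan, 1983; Shao, 2000). Nondecreasing functions of disjoint sets of NA variables are NA, and a union of independent NA families is NA. For centered NA variables $\xi_j$ with $V=\sum E\xi_j^2$, and $q>2$,

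$$E\max_k\Big|\sum_{j\le k}\xi_j\Big|^q\le C_q\Big(V^{q/2}+\sum E|\xi_j|^q\Big).$$

If $|\xi_j|\le a$, then Bernstein's inequality $P(|\sum\xi_j|>t)\le2\exp\{-ct^2/(V+at)\}$ holds.

**Lemma 4.2** (Sakhanenko, 1984, 1985). Let $\xi_1,\dots,\xi_K$ be independent and centered. For each of the following bounds there is a coupling with independent $G_j\sim\mathcal N(0,E\xi_j^2)$ for which $D=\max_k|\sum_{j\le k}(\xi_j-G_j)|$ satisfies it.

(a) $ED^q\le C_q\sum E|\xi_j|^q$, for a given $q>2$.

(b) $Ee^{cD/a}\le1+\sqrt K$, if all $|\xi_j|\le a$.

The next lemma follows the arguments of Newman (1984) and Christofides and Vaggelatou (2004).

**Lemma 4.3.** Let $\{\varepsilon_m\}$ be NA and square integrable, and let $A,B$ be disjoint finite sets.

(a) If $F$ and $H$ have coordinatewise Lipschitz constants $\mu_i$ and $\lambda_j$, then

$$|\mathrm{Cov}(F(\varepsilon_A),H(\varepsilon_B))|\le\sum_{i\in A,\,j\in B}\mu_i\lambda_j|\mathrm{Cov}(\varepsilon_i,\varepsilon_j)|.$$

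(b) Let $T$ be a bounded function of $\varepsilon_A$ that is nondecreasing and 1-Lipschitz in each coordinate, and let $T^*$ be an independent copy. Let $F(t,y)=F(0,y)+\int_0^tH(s,y)\,ds$, where $F(0,\cdot)$ and $H$ are bounded and every $H(s,\cdot)$ has Lipschitz constants $\lambda_j$. Then

$$|EF(T,\varepsilon_B)-EF(T^*,\varepsilon_B)|\le\sum_{i\in A,\,j\in B}\lambda_j|\mathrm{Cov}(\varepsilon_i,\varepsilon_j)|.$$

**Proof.** Put $F_1=\sum\mu_i\varepsilon_i$ and $H_1=\sum\lambda_j\varepsilon_j$. In (a), the functions $F_1\pm F$ and $H_1\pm H$ are nondecreasing. Adding the two NA inequalities with equal signs gives $\mathrm{Cov}(F,H)\le-\mathrm{Cov}(F_1,H_1)$. The same holds for $-F$.

In (b), the difference equals $\int\mathrm{Cov}(1\{T>s\},H(s,\varepsilon_B))\,ds$. The integrand has absolute value at most $-\mathrm{Cov}(1\{T>s\},H_1)$, whose integral is $-\mathrm{Cov}(T,H_1)$. Now apply (a). ∎

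From here on, $M$ is a large power of two and $\Lambda=(\log M)^3$. A quantity is *negligible* if it is uniformly $O(M^{-A})$ for every $A$.

Let $O$ be a random vector, which will represent the past. Two random vectors $U,V\in\mathbb R^M$ are *$(x,\pi)$-close* if there is $V'$ such that $(V',O)$ has the law of $(V,O)$ and

$$P\Big(\max_k\Big|\sum_{j\le k}(U_j-V'_j)\Big|>x\Big)\le\pi.$$

Such couplings can be composed, and the parameters add. If the laws of $(U,O)$ and $(V,O)$ are within $\pi$ in total variation, maximal coupling conditionally on $O$ gives $V'$ with $P(U\ne V')\le\pi$. This $V'$ is drawn from $(U,O)$ and fresh randomness.

For $y\in\mathbb R^M$ define its noisy dyadic sums by

$$\mathcal T_sy=\Big(\sum_{j\in I}y_j+sN_I\Big)_{I\text{ dyadic}}.$$

This device is the binary tree mechanism of Dwork et al. (2010). Smoothing in order to pass to total variation is also used by Gouëzel (2010).

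**Lemma 4.4.** (a) If $|f|\le1$ and $F(y)=Ef(\mathcal T_sy)$, then $|\partial_jF|\le\Lambda/s$ and $|\partial_j\partial_kF|\le\Lambda/s^2$.

(b) All partial sums of $y$ can be read from $\mathcal T_sy$ with error at most $s\Lambda^2$, except with negligible probability. Hence, if $(\mathcal T_sU,O)$ and $(\mathcal T_sV,O)$ are within $\pi$ in total variation, then $U,V$ are $(2s\Lambda^2,\pi+\text{negligible})$-close.

**Proof.** Each index lies in $d=1+\log_2M$ dyadic intervals. Differentiating the Gaussian density gives the bounds $\sqrt d/s$ and $2d/s^2$. Each initial segment is a disjoint union of at most $d$ dyadic intervals, which gives (b). ∎

**Lemma 4.5.** Let $\phi$ be the standard normal density and $M^{-2}\le\delta\le1/8$. Suppose $W$ has a density between $(1-\delta)\phi$ and $(1+\delta)\phi$ on $[-\Lambda,\Lambda]$, and $P(|W|>\Lambda)$ is negligible. Then there is a standard normal $G$ for which $P(|W-G|>16\delta)$ is negligible.

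**Proof.** Replace the density by $\phi$ outside $[-\Lambda,\Lambda]$ and normalize. This changes the law negligibly, and the density ratio now lies within $1\pm2\delta$ everywhere. Use the quantile coupling, and write $\bar\Phi$ for the normal tail.

If $G\ge0$, then $\bar\Phi(G)/\bar\Phi(W)$ lies within $1\pm2\delta$. Hence $W\ge-1$ and $|\log\bar\Phi(G)-\log\bar\Phi(W)|\le4\delta$. The derivative of $-\log\bar\Phi$ exceeds $1/4$ on $[-1,\infty)$, so $|W-G|\le16\delta$. The case $G<0$ is symmetric. ∎

For the rest of this section, $\zeta_1,\dots,\zeta_M$ are centered random variables, $a_1,\dots,a_M\in[c,C]$, and $\Delta\ge M^{-2}$. Put $Z(I)=\sum_{j\in I}\zeta_j$ and $a(I)=\sum_{j\in I}a_j$. We assume the following for every interval $I$.

- **(A1)** $|\zeta_j|\le M$, and $P(|Z(I)|>\Lambda\sqrt{|I|})$ is negligible.
- **(A2)** $|\mathrm{Var}\,Z(I)-a(I)|\le1$.
- **(A3)** $|\mathrm{Cov}(F(Z(I)),H)|\le\Delta$ for every 1-Lipschitz $F$ and every function $H$ of $O$ and $(\zeta_j:\mathrm{dist}(j,I)\ge2)$ that is bounded by 1 and 1-Lipschitz in each $\zeta_j$.

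Set $K=2^{\lceil\sqrt{\log_2M}\,\rceil}$. Then $K=M^{o(1)}$, and $K$ eventually exceeds every fixed power of $\Lambda$.

**Lemma 4.6.** Let $I$ be an interval. Let $U=(Z(A)+N_A)_A$, where the sets $A$ are at distance at least 2 from $I$ and no index lies in more than $\Lambda$ of them. Then the joint law of $Z(I)+N$ and $(U,O)$ is within $\Lambda^C\sqrt{|I|}\,\Delta$ of the product of its two marginals, in total variation.

**Proof.** For $|f|\le1$, let $H_t$ be the average of $f(t,U,O)$ over the $N_A$. It is bounded by 1 and $\Lambda$-Lipschitz in each $\zeta_j$. The expectations of $f$ under the two laws differ by

$$\int\mathrm{Cov}\big(\phi(t-Z(I)),H_t\big)\,dt.$$

Use (A3) for $|t|\le2\Lambda\sqrt{|I|}$. The rest of the integral is negligible by (A1). ∎

**Lemma 4.7.** There is $x=M^{o(1)}$ such that, for every interval $I$, the sum $Z(I)$ can be coupled with $G\sim\mathcal N(0,a(I))$ so that

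$$P(|Z(I)-G|>x)\le x|I|\Delta.$$

**Proof.** We show by induction on $r\ge2$ that intervals of length at most $K^r$ admit a coupling with error $x_r$ and failure probability $y_r|I|\Delta$, where

$$x_2=C\Lambda K,\quad y_2=1,\qquad x_{r+1}=\Lambda^C(x_r+K),\quad y_{r+1}=\Lambda^Cy_r. \tag{4.1}$$

The constants do not depend on $r$. At most $\sqrt{\log_2M}$ steps are needed, so this proves the lemma. For $r=2$ any coupling works, by (A1).

Let $K^r<|I|\le K^{r+1}$ and $b=|I|/K$. Split $I$ into $K$ intervals $I_i$ with lengths in $[b/2,b]$, separated by single indices. Apply Lemma 4.6 successively to the variables $Z(I_i)+N_i$. It couples $Z(I)$ with $\sum Z_i^*$, where the $Z_i^*$ are independent copies of the $Z(I_i)$. The error is $3K\Lambda$ and the failure probability is $\Lambda^CK\sqrt b\,\Delta$.

Put $\pi=y_rb\Delta$ and $\eta=x_r/\sqrt b$. We shall define independent $\xi_i$ with $P(\xi_i\ne Z_i^*)\le\pi$. We then couple $\sum\xi_i$, with error $\Lambda^Cx_r$ and negligible failure probability, to a normal variable. This variable has mean $\sum E\xi_i$ and variance $\sum\mathrm{Var}\,\xi_i+O(\Lambda^2x_r^2)$.

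*Case 1: $\eta>\Lambda^{-4}$.* Take $\xi_i=[Z_i^*]_{\Lambda\sqrt b}$. Since $|\xi_i|\le\Lambda^5x_r$, Lemma 4.2(b) gives the coupling.

*Case 2: $\eta\le\Lambda^{-4}$.* Couple each $Z_i^*$ with $G_i\sim\mathcal N(0,a(I_i))$ by the induction hypothesis, independently over $i$. Put $\xi_i=Z_i^*$ if $|Z_i^*-G_i|\le x_r$, and $\xi_i=G_i$ otherwise. Let

$$W=b^{-1/2}\sum\xi_i+\Lambda\eta N,$$

with mean $\mu=O(K\eta)$ and variance $s^2\asymp K$. Since $|\xi_i-G_i|\le x_r$, for complex $z$ with $|\mathrm{Re}\,z|\le1$ and $\eta|z|\le1$ we have

$$\big|Ee^{z\xi_i/\sqrt b}-e^{z^2a(I_i)/(2b)}\big|\le C\eta|z|. \tag{4.2}$$

On the unit disc, the logarithms of these two functions therefore differ by an analytic function of size $O(\eta)$. Cauchy's estimate gives

$$Ee^{zW}=\exp\{\mu z+s^2z^2/2+O(K\eta|z|^3)\},\qquad|z|\le1/2. \tag{4.3}$$

For $|w-\mu|\le\Lambda s$, put $u=(w-\mu)/s^2=O(\Lambda/\sqrt K)$. By Fourier inversion, the ratio at $w$ of the density of $W$ to that of $\mathcal N(\mu,s^2)$ is

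$$\frac{s}{\sqrt{2\pi}}\int Ee^{(u+it)W}\,e^{-(u+it)w+s^2u^2/2}\,dt.$$

Fix a small $c_0>0$ and divide the integral into three ranges.

- For $|t|\le1/4$, the integrand is $\exp\{-s^2t^2/2+O(K\eta(|u|^3+|t|^3))\}$ by (4.3). This range contributes $1+O(\eta\Lambda^3/\sqrt K)$.
- For $1/4<|t|\le c_0/\eta$, (4.2) bounds each of the $K$ factors by $1-c$. The integrand is $O(\exp\{-cK+\sqrt K+2\Lambda^2\})$, so the contribution is negligible.
- For $|t|>c_0/\eta$, the integrand is $O(e^{-\Lambda^2\eta^2t^2/2})$, by (4.3) at $z=u$ and the Gaussian term in $W$. Since $\eta\ge M^{-1/2}$, this contribution is negligible too.

By (4.3) and Chernoff's bound, $P(|W-\mu|>\Lambda s)$ is negligible. Lemma 4.5 now couples $W$ to $\mathcal N(\mu,s^2)$ with error $C\eta\Lambda^3$. Multiplying by $\sqrt b$ gives the required coupling.

It remains to correct the parameters. In both cases, (A1), (A2) and $P(\xi_i\ne Z_i^*)\le\pi$ show that the normal variable has

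$$\text{mean }O(\Lambda^CK\sqrt b\,\pi),\qquad\text{variance }a(I)\big(1+O(\Lambda^C\pi)\big)+O(K+\Lambda^2x_r^2).$$

We may assume that $\Lambda^C\pi$ is small, since otherwise the asserted failure probability exceeds 1. Rescaling removes the last term of the variance, with error $\Lambda^C(K+x_r)$. The resulting normal law is within $\Lambda^C\sqrt K\,\pi$ of $\mathcal N(0,a(I))$ in total variation. As $K\pi=y_r|I|\Delta$, this proves (4.1). ∎

The next lemma is the main step. Its coin tossing is a splitting argument of the kind introduced by Doeblin and Nummelin (1978).

**Lemma 4.8.** There is $\lambda=M^{o(1)}$, $\lambda\ge1$, with the following property. Let $I$ be a dyadic interval with halves $I',I''$. Put

$$\alpha=a(I')/a(I),\qquad W=Z(I)+\lambda N,\qquad U=\big(Z(J\setminus I)+N_J\big)_{J\text{ dyadic}}.$$

Then there is $D\sim\mathcal N\big(0,a(I')a(I'')/a(I)\big)$, independent of $(W,U,O)$, such that

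$$P\big(|Z(I')-\alpha Z(I)-D|>M^{o(1)}\big)\le M^{o(1)}|I|\Delta.$$

**Proof.** Enlarge $x$ so that $x\ge2\Lambda$ and Lemma 4.7 holds with $Z(I)+N$ in place of $Z(I)$. Put

$$\lambda^2=(2K+1)(1+x^2),\qquad\rho=(2K+1)x(1+\Lambda).$$

If $|I|<K\rho^2\Lambda^4$, an independent $D$ works by (A1). Assume the contrary, and call a probability *small* if it is at most $M^{o(1)}|I|\Delta$.

*Step 1: a representation of $W$.* Split $I$ consecutively as $\{q_0\},I_1,\{q_1\},\dots,I_K,\{q_K\}$, where $|I_i|\asymp|I|/K$ and each $I_i$ lies in one half of $I$. Put

$$\tilde Z_i=Z(I_i)+N_i,\qquad\tilde\zeta_i=\zeta_{q_i}+N_i'.$$

Draw $G_i\sim\mathcal N(0,a(I_i))$ from $\tilde Z_i$ and fresh randomness, according to Lemma 4.7. Consider the $2K+1$ numbers $[\tilde Z_i-G_i]_x$ and $[\tilde\zeta_i]_x$. Except with small probability, the truncation changes none of them.

For each of these numbers $e$, draw a variable with law $\mathcal N(e,x^2)$, conditionally independently. Let $R$ be the sum of the draws. We may realize $W$ as

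$$W=\sum\tilde Z_i+\sum\tilde\zeta_i+R-\sum e.$$

Indeed, this is $Z(I)$ plus a $\mathcal N(0,\lambda^2)$ variable independent of $(\zeta,U,O)$. Except with small probability, $W=\sum G_i+R$ and $|R|\le\rho$.

*Step 2: erasing the links of one block.* Comparison of densities shows that

$$\mathcal N(e,x^2)\ge\tfrac14\,\mathcal N(0,x^2/2)\qquad(|e|\le x).$$

So each draw can be made by tossing a coin, independent of everything above, with success probability $1/4$. On success we use a fresh $\mathcal N(0,x^2/2)$ variable. On failure we use the residual law, which depends only on $e$.

Except with probability at most $(63/64)^{K/2}$, there is an index $\iota$ for which the three coins belonging to $\tilde Z_\iota-G_\iota$, $\tilde\zeta_{\iota-1}$ and $\tilde\zeta_\iota$ all succeed. Condition on the coins and take the first such $\iota$.

Now $R$, $U$ and $(G_i)_{i\ne\iota}$ are generated from noisy sums over sets at distance at least 2 from $I_\iota$. By Lemma 4.6, we can change $G_\iota$ with small probability so that it becomes independent of these variables and $O$. By the same lemma, applied successively, we can then change $(G_i)_{i\ne\iota}$ with small probability so that they are mutually independent and independent of $(U,O)$. The second change uses only $(G_i)_{i\ne\iota}$, $U$, $O$ and fresh randomness, so it preserves the first property. Finally, replace $R$ by $[R]_\rho$.

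Let $\hat G$ be the vector $G$ with $R$ added to coordinate $\iota$, and put $\hat W=\sum\hat G_i$. Then $\hat W=W$ except with small probability. Here and below, failure probabilities are averaged over the coins.

*Step 3: the conditional density.* Let $\Gamma=\bigotimes_i\mathcal N(0,a(I_i))$, $s^2=a(I_\iota)$ and $\eta=\rho/s\le C\Lambda^{-2}$. Given $(U,O)$, the density of $\hat G$ with respect to $\Gamma$ is

$$f(y)=E\big[\exp\{Ry_\iota/s^2-R^2/(2s^2)\}\ \big|\ G_i=y_i\ (i\ne\iota),\,U,\,O\big].$$

Hence $|\log f(y)|\le\eta|y_\iota|/s+\eta^2$.

Put $\alpha'=\sum_{I_i\subset I'}a(I_i)/\sum_ia(I_i)$ and $\hat D=\sum_{I_i\subset I'}\hat G_i-\alpha'\hat W$. Under $\Gamma$, the variables $\hat D$ and $\hat W$ are independent. Let $u,u'$ be their values divided by their standard deviations under $\Gamma$.

Given $(u,u')$, the variable $y_\iota/s$ is normal under $\Gamma$, with variance at most 1 and mean at most $|u|+|u'|$ in absolute value. Therefore

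$$|\log E_\Gamma(f\mid u,u')|\le C\eta(1+|u|+|u'|).$$

Except with negligible probability, $|u'|\le\Lambda$. In that case the conditional density of $u$ given $(\hat W,U,O)$ is $\phi(u)\exp\{O(\eta(\Lambda+|u|))\}$. Apply Lemma 4.5 conditionally. It gives a variable $D$, independent of $(\hat W,U,O)$ and distributed as $\hat D$ under $\Gamma$, with

$$|D-\hat D|\le C\eta\Lambda\sqrt{|I|}\le C\sqrt K\rho\Lambda$$

except with negligible probability.

We have $|\alpha-\alpha'|\le CK/|I|$. So, except with small probability, $\hat D$ is within $M^{o(1)}$ of $Z(I')-\alpha Z(I)$. The variance of $D$ differs from the required one by $O(K)$, and rescaling corrects this with error $M^{o(1)}$.

Since $P(\hat W\ne W)$ is small, the joint law of $D$ and $(W,U,O)$ is within a small total variation distance of the product law. A last maximal coupling makes them independent. ∎

**Lemma 4.9.** Under (A1)–(A3), the vector $\zeta$ is $(M^{o(1)},M^{1+o(1)}\Delta)$-close to a vector of independent $\mathcal N(0,a_j)$ variables that is independent of $O$.

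**Proof.** We use the dyadic scheme of Komlós, Major and Tusnády. Let $s=\lambda\Lambda$ and $(\tilde Z_J)_J=\mathcal T_s\zeta$. Reveal $O$ and the entry of the root interval. By Lemmas 4.6 and 4.7, we can draw from these a variable $G(\mathrm{root})\sim\mathcal N(0,a(\mathrm{root}))$ that is independent of $O$. It is within $M^{o(1)}$ of $Z(\mathrm{root})$ except with probability $M^{1+o(1)}\Delta$.

Visit the dyadic intervals of length at least 2 in order of decreasing length. On visiting $I$, reveal $\tilde Z_{I'}$ and $\tilde Z_{I''}$. Let $\mathcal H_I$ consist of $O$ and the entries revealed earlier. Each of these belongs to an interval $J$ that contains $I$ or is disjoint from it.

The history $\mathcal H_I$ can be generated from the triple $(W,U,O)$ of Lemma 4.8 and fresh noise. For $J$ disjoint from $I$, add noise to $U_J$. For the at most $1+\log_2M$ intervals $J\supseteq I$, add to $(W+U_J)_J$ a centered Gaussian vector with covariance $(s^2-1)\mathrm{Id}-\lambda^2\mathbf 1\mathbf 1^{\mathsf T}$, which is positive semidefinite.

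Thus the variable $D$ of Lemma 4.8 is independent of $\mathcal H_I$. With the failure probability of that lemma, it is within $M^{o(1)}$ of $\tilde Z_{I'}-\alpha\tilde Z_I$. Draw $D_I$ from the conditional law of $D$ given $(\mathcal H_I,\tilde Z_{I'},\tilde Z_{I''})$, using fresh randomness. Earlier draws used only $\mathcal H_I$ and their own randomness. Hence $O$, $G(\mathrm{root})$ and all the $D_I$ are independent.

Define $G(I')=\alpha G(I)+D_I$ and $G(I'')=(1-\alpha)G(I)-D_I$. This is the usual dyadic construction of independent $\mathcal N(0,a_j)$ variables. The error $|Z(I)-G(I)|$ grows by at most $M^{o(1)}$ per level, and each level has total failure probability $M^{1+o(1)}\Delta$. There are $O(\log M)$ levels, and each initial segment is a union of $O(\log M)$ dyadic intervals. ∎

## 5. Proof of the theorems

**Proof of Theorem 2.1.** If $p<4$, decrease $\theta$ so that $p/2-1<\theta<1$. If $p\ge4$, then $\theta>1$. In both cases $\kappa=2(1+\theta)/p-1>0$. Fix $\gamma>0$, sufficiently small in terms of $p$ and $\theta$.

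*Step 1: blocks and the past.* For $n=2^k$ with $k\ge k_0$ large, call $(n,2n]$ the $k$th epoch. Cut it into $M=n/\ell$ blocks $J$, whose length $\ell=\ell_k\asymp n^{(2-\gamma)/p}$ is a power of two. Then $\log M\asymp\log n$, and

$$n\ell^{-p/2}\asymp n^{\gamma/2},\qquad n\ell^{-1-\theta}\le n^{-\kappa+C\gamma}. \tag{5.1}$$

The *record* of an epoch is $\mathcal T_{\sqrt\ell}$ applied to its block sums $S(J)$, with the last sum replaced by 0. Let $O$ consist of the records of the earlier epochs.

If $|f|\le1$, the average of $f(O)$ over the artificial noise is Lipschitz in each $\varepsilon_i$. Its constant is $\lambda_i\le\Lambda\ell_{k'}^{-1/2}$ in epoch $k'$, and $\lambda_i=0$ in the last block of each epoch. Treating the indices above and below $n/2$ separately, we get

$$\sum_{i\le n<i'}\lambda_i|\mathrm{Cov}(\varepsilon_i,\varepsilon_{i'})|\le\sum_{i\le n}\lambda_iv(n+1-i)\le C\Lambda\ell^{-1/2}(\ell^{1-\theta}+n^{1-\theta}). \tag{5.2}$$

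In the current epoch put $X_i=[\varepsilon_i]_{n^{1/p}}-E[\varepsilon_i]_{n^{1/p}}$, with block sums $X(J)$. Put $\rho_n^2=E\varepsilon_1^21\{|\varepsilon_1|>n^{1/p}\}$, and define

$$A_J=\mathrm{Cov}\big(S(J),S((n,2n])\big),\qquad\bar A_J=\mathrm{Cov}\big(X(J),X((n,2n])\big).$$

By (2.1) and (2.2), $A_J=\mathrm{Var}\,S(J)+o(\ell)\asymp\ell$.

The variables $\varepsilon_i-X_i$ are NA, so $\mathrm{Var}(S(I)-X(I))\le|I|\rho_n^2$. Apply the Cauchy–Schwarz inequality to $J$ and its two neighbours, and Lemma 4.3(a) to the other blocks. This gives

$$|A_J-\bar A_J|\le C\ell(\rho_n+\ell^{-\theta}). \tag{5.3}$$

Steps 2 and 3 prove the following statement.

**Claim.** The vector $(X(J))_J$ is $(\ell^{1/2}n^{o(1)},n^{-c})$-close to a vector of independent centered variables $\xi_J$, independent of $O$, such that for every $q>2$

$$E|\xi_J|^q\le C_q\big(\ell^{q/2}+\ell E|X_{2n}|^q\big),\qquad\sum_J\Big(\sqrt{\mathrm{Var}\,\xi_J}-\sqrt{A_J}\Big)^2\le C(n\rho_n^2+\ell). \tag{5.4}$$

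By (5.1) and (5.3), the second inequality follows once we know that

$$\sum_J(\mathrm{Var}\,\xi_J-\bar A_J)^2\le C\ell^2. \tag{5.5}$$

In both steps $|f|\le1$, and $F(y)$ denotes the average of $f(\mathcal T_{\sqrt\ell}\,y,O)$ over all artificial noise. It also depends on the past errors. It satisfies the bounds of Lemma 4.4(a), and its first derivatives in $y$ are $\Lambda\ell^{-1/2}\lambda_i$-Lipschitz in $\varepsilon_i$ for $i\le n$.

*Step 2: the Claim for $p<4$.* Let the $\xi_J$ be independent copies of the $X(J)$. Substitute them in $F$ one at a time. By Lemma 4.3(b) and (5.2), the expectation changes in total by at most

$$\Lambda^C\ell^{-1}\Big(M\sum_{u\le\ell}v(u)+n^{1-\theta}\Big)\le\Lambda^Cn\ell^{-1-\theta}\le n^{-c}.$$

Lemma 4.4(b) gives the closeness, and Lemma 4.1 gives the moment bound. Finally, $|\mathrm{Var}\,X(J)-\bar A_J|\le C\ell^{1-\theta}$, which implies (5.5).

*Step 3: the Claim for $p\ge4$.* Lemma 4.9 loses a factor $n^{o(1)}$, so we first separate the contributions of size close to $n^{1/p}$.

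*(i) Separating large values.* Let $r\asymp n^\gamma$ be a power of two, and put

$$\ell_1=\ell/r^4,\qquad\ell_2=\lceil\ell_1/r^p\rceil,\qquad w=\sqrt\ell/r.$$

Cut each block into cells of length $\ell_1$. In cell $j$, let $T_j'$ be the sum of the last $\ell_2$ variables $X_i$, and let $T_j$ be the sum of the others.

For a sum $T$ of $b\le\ell_1$ of the $X_i$, and $t\ge w$,

$$P(|T|>t)\le\Lambda^Cbt^{-p},\qquad ET^21\{|T|>t\}\le\Lambda^Cbt^{2-p}. \tag{5.6}$$

For the first bound we may assume $t\le n^2$. Truncate the summands at $t/\Lambda$. This changes one of them with probability at most $C\Lambda^pbt^{-p}$, and moves the mean by at most $Cb\Lambda/t\le t/2$. Since $t^2\ge r^2b$, Bernstein's inequality leaves a negligible term. Integration gives the second bound.

By (5.6) and the pigeonhole principle, there is $\tau_j\in[\sqrt\ell,2\sqrt\ell)$ with

$$P(\tau_j<|T_j|\le\tau_j+w)\le\Lambda^C\ell_1\ell^{-p/2}/r.$$

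Let $h_j$ be the odd continuous function that equals $t$ on $[0,\tau_j]$, vanishes on $[\tau_j+w,\infty)$, and is linear between. It is $2r$-Lipschitz. Put

$$Q_j=h_j(T_j)+[T_j']_{\sqrt\ell},\qquad V_j=T_j-h_j(T_j),$$

and write $Q(J),V(J)$ for the sums over the cells of $J$.

By (5.1) and (5.6), $X(J)=Q(J)+V(J)$ for all $J$, except with probability $\Lambda^Cn^{\gamma/2}r^{-p}\le n^{-c}$. The same bounds give

$$\sum_J|EQ(J)+EV(J)|\le\sqrt\ell. \tag{5.7}$$

Set $\omega=\Lambda^C\ell_1\ell^{1-p/2}$. Since $|V_j|\le|T_j|1\{|T_j|>\sqrt\ell\}$, we have $EV_j^2\le\omega$ and $E|V_j|\le\omega/\sqrt\ell$. Let $L_j=|T_{j-1}'|+|h_j(T_j)|+|T_j'|$, with $T_0'=0$. Then

$$E(|V_j|L_j)+E|V_j|\,EL_j\le C\omega/r. \tag{5.8}$$

Indeed, $EL_j\le C\sqrt{\ell_1}\le Cw$. The term $E|V_jh_j(T_j)|$ is controlled by the choice of $\tau_j$. For $T'=T_{j-1}'$ or $T_j'$, (5.6) gives

$$E|V_jT'|\le wE|V_j|+\big(\omega\Lambda^C\ell_2w^{2-p}\big)^{1/2}\le C\omega/r.$$

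*(ii) Making the large values independent.* In $F((Q(J)+V(J))_J)$, replace the $V_j$ one at a time by independent copies $V_j^*$, keeping all the $Q_j$.

Consider stage $j$, and let $e$ be the coordinate vector of the block containing cell $j$. The two arguments to be compared are $y+V_je$ and $y+V_j^*e$. Let $y^\circ$ be $y$ with the terms $[T_{j-1}']_{\sqrt\ell}$ and $Q_j$ removed. Lemma 4.4(a) gives

$$\big|F(y+te)-F(y)-F(y^\circ+te)+F(y^\circ)\big|\le\Lambda|t|L_j/\ell.$$

By (5.8), passing from $y$ to $y^\circ$ therefore costs at most $C\Lambda\omega/(r\ell)$.

Given the earlier copies, $y^\circ$ is a coordinatewise $2r$-Lipschitz function of errors at distance more than $\ell_2$ from those in $T_j$. Also $t-h_j(t)$ is $3r$-Lipschitz. So Lemma 4.3(b) applies with $T=T_j$. Summing over the $n/\ell_1$ cells and using (5.2), the total change is at most

$$\Lambda^C\Big(\frac{n\ell^{-p/2}}r+\frac{r^2n\,v(\ell_2)}\ell+r\ell^{-\theta}\Big)\le n^{-c},$$

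by (5.1), for small $\gamma$. By Lemma 4.4(b), $(X(J))_J$ is $(2\Lambda^2\sqrt\ell,n^{-c})$-close to $(Q(J)+V^*(J))_J$.

*(iii) Coupling the bounded part.* Put

$$\zeta_J=\ell^{-1/2}(Q(J)-EQ(J)),\qquad a_J=\mathrm{Cov}\Big(\zeta_J,\sum_{J'}\zeta_{J'}\Big).$$

We first show that

$$|\bar A_J-\ell a_J|+\mathrm{Var}\,V^*(J)\le Cr^8\omega+Cr^2\ell^{1-\theta}\le\Lambda^Cr^8\ell^{2-p/2}. \tag{5.9}$$

Each $T_j$ and $T_j'$ is the sum of a part retained in $Q_j$, bounded by $2\sqrt\ell$, and an excess. The excess has second moment at most $\omega$ and first absolute moment at most $\omega/\sqrt\ell$. Deleting the excesses thus changes the covariance of any two of these sums by $O(\omega)$. There are $O(r^8)$ pairs with one member in $J$ and the other in $J$ or an adjacent block. The remaining blocks contribute $O(r^2\ell^{1-\theta})$ by Lemma 4.3(a). Since $\mathrm{Var}\,V^*(J)\le r^4\omega$, this proves (5.9). In particular $a_J\asymp1$.

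We now check (A1)–(A3).

- For (A1), note that $h_j$ is a difference of two nondecreasing functions, each bounded in absolute value by $\min(|t|,2\sqrt\ell)$. So $Z(I)$ is a signed sum of three NA sums with bounded summands, whose variances total $O(|I|)$. Bernstein's inequality applies. Also $|\zeta_J|\le6r^4\le M$.
- For (A2), Lemma 4.3(a) gives $|\mathrm{Var}\,Z(I)-a(I)|\le Cr^2\ell^{-1}\sum_{u\ge1}v(u)\le1$.
- For (A3), Lemma 4.3(a) and (5.2) bound the covariance by $Cr^2\ell^{-1}\sum_{u\ge\ell}v(u)+C\Lambda r\ell^{-\theta}$. We may take $\Delta=C\Lambda r^2\ell^{-\theta}+M^{-2}$.

By (5.1), $M\Delta\le n^{-c}$. Apply Lemma 4.9, independently of the $V_j^*$, to obtain variables $G_J\sim\mathcal N(0,a_J)$. Put

$$\xi_J=\sqrt\ell\,G_J+V^*(J)-EV^*(J).$$

The closeness in the Claim follows from (ii), Lemma 4.9 and (5.7). The moment bound follows from $|V_j|\le|T_j|$ and two applications of Lemma 4.1.

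By (5.9), the left side of (5.5) is at most $\ell^2\Lambda^Cr^{16}n\ell^{1-p}$. Since $n\ell^{1-p}\le n^{2/p-1+C\gamma}$, (5.5) holds for small $\gamma$. The Claim is proved.

*Step 4: the Gaussian coupling in one epoch.* Fix $q>\max(p,2p/\gamma)$ and put

$$\beta_k=n^{-q/p}\big(M\ell^{q/2}+nE|X_{2n}|^q\big)+n^{-2/p}\big(n\rho_n^2+\ell\big)+nP(|\varepsilon_1|>n^{1/p}).$$

The terms containing $\ell$ decay geometrically in $k$. Summing the other terms under the expectation bounds their total by $CE|\varepsilon_1|^p$. Hence $\sum\beta_k<\infty$, and we can choose $\delta_k\to0$ with $\delta_k\le1$ and $\sum\delta_k^{-q}\beta_k<\infty$.

Apply Lemma 4.2(a) to the $\xi_J$, independently of $O$. Then rescale the resulting normal variables to have variances $A_J$. By (5.4) and the inequalities of Markov and Kolmogorov, these two operations move the partial sums by at most $2\delta_kn^{1/p}$, except with probability $C\delta_k^{-q}\beta_k$.

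The truncation defining $X_i$ is active somewhere in the epoch with probability at most $\beta_k$. The centering moves partial sums by at most $nE|\varepsilon_1|1\{|\varepsilon_1|>n^{1/p}\}=o(n^{1/p})$.

Therefore $(S(J))_J$ is $(o(n^{1/p}),\pi_k)$-close to a vector $(\Gamma_J)_J$ of independent $\mathcal N(0,A_J)$ variables, independent of $O$, where $\sum\pi_k<\infty$. By Lemma 4.1, all partial sums inside single blocks are also at most $\delta_kn^{1/p}$ in absolute value for the $X_i$, except with probability $C\delta_k^{-q}\beta_k$.

*Step 5: joining the epochs.* We argue as in Berkes and Philipp (1979). Redraw $(\Gamma_J)_J$, with fresh randomness, from its conditional law given $O$ and the record of the current epoch. By Lemma 4.4(b), this preserves the bound for the first $M-1$ partial sums. The last block sum and the last $\Gamma_J$ are both $o(n^{1/p})$, except with summable probability.

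The redrawn vector is independent of the earlier records and of the randomness used in earlier draws. Hence the Gaussian vectors of different epochs are independent. Embed all the $\Gamma_J$, in order, as increments of a Brownian motion $B$. By the Borel–Cantelli lemma and summation over epochs,

$$S_m-B(t_m)=o(m^{1/p})\quad\text{a.s.},$$

where $t_m$ is the sum of the $A_J$ over the blocks completed by time $m$.

Let $m$ lie in epoch $k$. The difference $t_m-\mathrm{Var}\,S_m$ comes from the fixed initial segment, one incomplete block, and covariances across at most $k+2$ cut points. Hence

$$|t_m-\mathrm{Var}\,S_m|\le C\ell+Ck\sum_{u\le2n}v(u)=O(m^{2/p-c}),$$

because $\theta>p/2-1>1-2/p$. In the stationary case, $|\mathrm{Var}\,S_m-\sigma_\infty^2m|\le\sum_{u\le m}v(u)$ satisfies the same bound. Almost surely, the increments of $B$ over subintervals of $[0,Cm]$ of length $O(m^{2/p-c})$ are uniformly $o(m^{1/p})$. This completes the proof of Theorem 2.1. ∎

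**Proof of Theorem 2.2.** Take the sequence of Example 3.2. By Theorem 2.7 of Pemantle (2000), an exchangeable law on $\{0,1\}^b$ is NA if $P(\text{sum}=j)/\binom bj$ is log-concave in $j$ and has no internal zeros. In our example this ratio is constant on an interval and zero elsewhere. So each block is NA, and by Lemma 4.1 so is the whole sequence. Its marginals are symmetric.

For a sum $T$ of $b$ independent signs, Hoeffding's inequality gives

$$ET^21\{|T|>\sqrt{2\theta'b\log b}\}\le Cb^{1-\theta'}\log b\le Cb^{1-\theta}.$$

Hence the variance of a block sum lies between $b-Cb^{1-\theta}$ and $b$. The block is exchangeable and its covariances are nonpositive, so

$$\sum_{m'\ne m}|\mathrm{Cov}(\varepsilon_m,\varepsilon_{m'})|\le Cb^{-\theta}$$

for each $m$ in it. These covariances vanish at distances $b$ and more, which gives (2.1). For large $k_0$ we have $v(1)\le1/2$, which gives (2.2).

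The increments of $B(\mathrm{Var}\,S_m)$ over the $n/b\asymp b^{p/2-1}$ blocks of $(n,2n]$ are independent normal variables of variance $(1+o(1))b$. Their maximum is

$$(1+o_P(1))\sqrt{2(p/2-1)\,b\log b}.$$

Every corresponding increment of $S$ is at most $\sqrt{2\theta'b\log b}$. Since $\theta'<p/2-1$, with probability tending to one the two paths differ by at least $c\sqrt{b\log b}\asymp n^{1/p}\sqrt{\log n}$ at some block endpoint. ∎

**Proof of Theorem 2.3.** By Theorem 2.1 and Brownian scaling, there is a standard Brownian motion $B$ with

$$R_n:=Cn^{-1/p}\sup_{0\le t\le n}|S_{\lfloor t\rfloor}-\sigma_\infty B(t)|\to0\quad\text{a.s.}$$

Put $z_{ij}=n^{-1/2}\int_0^n\psi_{ij}(t/n)\,dB(t)$, and similarly for the $\varphi_{i_0j}$. By orthonormality these are independent standard normal variables. The supremum and total variation of $\psi_{ij}$ are $O(2^{i/2})$, and those of $\varphi_{i_0j}$ are $O(2^{i_0/2})$. Integration by parts gives (2.3).

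If $2^{i_1}\le n^{1/2-1/p}$, summing the squares yields

$$\|\bar b-b^G\|_2\le R_n2^{i_1}n^{1/p-1}\le R_nn^{-1/2}.$$

Part (a) follows from Parseval's identity. For (b), choose $\delta_n\to0$ so that $R_n/\delta_n\to0$ in probability. Condition on $\bar b$ and $b^G$, and add the noise $\delta_nn^{-1/2}N$ to both. The two resulting normal laws are within $\min(1,R_n/\delta_n)$ in total variation. The expectation of this bound tends to zero and does not depend on $g$. ∎

## References

Berkes, I., Liu, W., Wu, W. B. (2014). Komlós–Major–Tusnády approximation under dependence. *Ann. Probab.* 42, 794–817.

Berkes, I., Philipp, W. (1979). Approximation theorems for independent and weakly dependent random vectors. *Ann. Probab.* 7, 29–54.

Bonnerjee, S., Karmakar, S. (2026). Strong approximations for dependent random fields. arXiv:2610.38202.

Bulinski, A., Shashkin, A. (2006). Strong invariance principle for dependent random fields. *IMS Lecture Notes Monogr. Ser.* 48, 128–143.

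Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* 27, 898–924.

Christofides, T. C., Vaggelatou, E. (2004). A connection between supermodular ordering and positive/negative association. *J. Multivariate Anal.* 88, 138–151.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G., Picard, D. (1995). Wavelet shrinkage: asymptopia? *J. Roy. Statist. Soc. B* 57, 301–369.

Dwork, C., Naor, M., Pitassi, T., Rothblum, G. N. (2010). Differential privacy under continual observation. *Proc. STOC 2010*, 715–724.

Gouëzel, S. (2010). Almost sure invariance principle for dynamical systems by spectral methods. *Ann. Probab.* 38, 1639–1671.

Hu, T. (2000). Negatively superadditive dependence of random variables with applications. *Chinese J. Appl. Probab. Statist.* 16, 133–144.

Joag-Dev, K., Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11, 286–295.

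Komlós, J., Major, P., Tusnády, G. (1975, 1976). An approximation of partial sums of independent RV's, and the sample DF, I and II. *Z. Wahrsch. Verw. Gebiete* 32, 111–131; 34, 33–58.

Major, P. (1976). The approximation of partial sums of independent RV's. *Z. Wahrsch. Verw. Gebiete* 35, 213–220.

Newman, C. M. (1984). Asymptotic independence and limit theorems for positively and negatively dependent random variables. *IMS Lecture Notes Monogr. Ser.* 5, 127–140.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43, 309–318.

Pemantle, R. (2000). Towards a theory of negative dependence. *J. Math. Phys.* 41, 1371–1390.

Sakhanenko, A. I. (1984). Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. *Trudy Inst. Mat.* 3, 4–49.

Sakhanenko, A. I. (1985). Estimates in an invariance principle. *Trudy Inst. Mat.* 5, 27–44.

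Shao, Q.-M. (2000). A comparison theorem on moment inequalities between negatively associated and independent random variables. *J. Theoret. Probab.* 13, 343–356.

Shao, Q.-M., Su, C. (1999). The law of the iterated logarithm for negatively associated random variables. *Stochastic Process. Appl.* 83, 139–148.

*Sharp dependence conditions for Komlós–Major–Tusnády approximation of stationary processes* (2026). arXiv:2612.25775.

Yu, H. (1996). A strong invariance principle for associated sequences. *Ann. Probab.* 24, 2079–2097.

Yu, Y., Liu, X., Liu, L., Liu, W. (2019). On adaptivity of wavelet thresholding estimators with negatively super-additive dependent noise. arXiv:1910.03911.
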